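\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\QQ{\mathbb{Q}}
\def\ZZ{\mathbb{Z}}
\def\CC{\mathbb{C}}
\def\PP{\mathbb{P}}
\def\Sph{\mathbb{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\erf}{erf}

\title{A M\"untz Criterion for Sharp Sobolev Approximation by\\ Linearized Shallow Networks on Arbitrary Product Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the span of $n=m^d$ features $\sigma(w\cdot x)$, where $\sigma$ is analytic and $w$ runs over a product grid in a fixed box. Li, Mao and Xu obtained the optimal $H^r$-to-$H^s$ order $n^{-(r-s)/d}$ for quasi-Chebyshev grids, assuming an exponential lower bound on every Taylor coefficient of $\sigma$. We prove this order for all product grids, with a constant independent of the nodes, under two weaker conditions: the degrees of the exceptionally small Taylor coefficients have bounded harmonic sum at each scale, and $\sigma^{(k)}(0)\neq0$ for $k\le r-d/2$. Within a broad class of activations, these conditions are also necessary when the domain contains the origin. When they fail, we give two-sided error bounds. The criterion covers $\tanh$, the logistic sigmoid, softplus, SiLU, the Gaussian, $\erf$ and GELU with every nonzero bias, leaving only finitely many derivatives to check. For $\arctan(x+b)$ it becomes a doubly exponential Diophantine condition, and for $\arctan(x+1)$ the exact order is $n^{-(r-s)/(2d)}$ when $r<4+d/2$.
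\end{abstract}

\section{Introduction}\label{sec:intro}

A shallow neural network with activation $\sigma$ is a linear combination of features $\sigma(w\cdot x+b)$. For continuous $\sigma$, such networks are dense exactly when $\sigma$ is not a polynomial \cite{leshno}; see \cite{pinkus99} for a survey. In a linearized network the $n$ features are selected before the target is known. The worst-case $H^s$ error on the unit ball of $H^r$ is then at least of order $n^{-(r-s)/d}$, by the theory of widths \cite{pinkus85}. We ask which activations and inner parameters attain this order.

Several constructions do. Mhaskar \cite{mhaskar} used a common bias at which no derivative of $\sigma$ vanishes, together with a grid of weights shrinking to the origin. Petrushev \cite{petrushev} lifted univariate estimates to ridge functions, and Liu, Mao and Xu \cite{liu} treated ReLU$^k$. Fu and Wang \cite{fuwang} and Bi and Deng \cite{bideng} recently obtained the optimal order, with polynomially bounded outer coefficients, for particular sigmoidal and localized activations. Their deterministic parameters come from quadrature rules, and their inner weights grow with $n$.

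The closest result is that of Li, Mao and Xu \cite{lmx}, whose weights stay spread over a fixed box $Q\ni0$. With the common bias absorbed into $\sigma$, their spaces are
\begin{equation}\label{eq:space}
V_W=\spn\{\sigma(w\cdot\circ):w\in W\},\qquad W=W_1\times\cdots\times W_d\subset Q,\qquad \#W_i=m.
\end{equation}
Theorem~1 of \cite{lmx} gives the order $m^{-(r-s)}=n^{-(r-s)/d}$ if each $W_i$ is quasi-Chebyshev and $\sigma$ is analytic with
\begin{equation}\label{eq:lmx}
|a_k|\ge c\rho^{-k}\quad\text{for all }k\ge0,\qquad a_k:=\sigma^{(k)}(0)/k!.
\end{equation}
Condition \eqref{eq:lmx} excludes all entire functions, and a single vanishing coefficient violates it. For $\tanh(x+b)$ it is verified in \cite{lmx} for almost every $b$ and for certain rational multiples of $\pi$. The spherical theory in \cite{lmxsphere} similarly uses quasi-uniform weights and lower bounds on the expansion coefficients of $\sigma$.

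In this paper we remove the hypothesis on the nodes and replace \eqref{eq:lmx} by a sharp condition. The nodes in $W_i$ need only be distinct. As for the activation, call a degree $k\le j$ \emph{hidden} at scale $j$ if $|a_k|$ is exponentially smaller than the error of best approximation of $\sigma$ by polynomials of degree $j$. We prove the optimal order whenever
\begin{equation}\label{eq:intro-criterion}
\sup_j\sum_{k\text{ hidden at scale }j}\frac1{k+1}<\infty
\qquad\text{and}\qquad a_k\ne0\quad\text{for }k\le r-\frac d2.
\end{equation}
Under \eqref{eq:lmx} there are no hidden degrees, so this contains \cite[Theorem~1]{lmx}. Conversely, suppose that the domain contains the origin and that a positive proportion of the degrees of each parity is not hidden. Then \eqref{eq:intro-criterion} is necessary for the optimal order, even on one sequence of equispaced grids away from the origin. The two parts of \eqref{eq:intro-criterion} control different losses. A large harmonic sum coarsens the resolution of $V_W$ at $x=0$, while a first vanishing coefficient $a_\kappa$ causes saturation at smoothness $\kappa+d/2$.

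The proofs compare $V_W$, in both directions, with spaces of polynomials from which the hidden degrees are missing. Recovering monomials by differentiation in $w$ is the idea of \cite{leshno,mhaskar}. Reproducing polynomials of degree proportional to $m$ with exponentially small error is the strategy of \cite{lmx}. We replace the sampling inequalities used there by Blaschke products, as in classical rational interpolation \cite{walsh}. We then need a multivariate Sobolev version of the M\"untz--Jackson theorems of Newman \cite{newman} and von Golitschek \cite{golitschek}. The scale $\exp(-2\sum1/\lambda)$ comes from that theory, and we use its distance formula and contour integrals \cite{be}. For M\"untz conditions in the qualitative density problem for networks, see \cite{pinkus96}.

Section~\ref{sec:prelim} introduces the conditions on grids and activations. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} discusses their limits, and Appendix~\ref{app} proves the M\"untz--Jackson estimate.

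\section{Preliminaries}\label{sec:prelim}

Let $d\ge1$ and let $\Omega\subset\RR^d$ be a bounded domain. For real $s\ge0$, $H^s(\Omega)$ is the space of restrictions of $H^s(\RR^d)$ with the quotient norm. On extension domains this is the usual Sobolev space. Fix a nondegenerate compact box $Q=Q_1\times\cdots\times Q_d$ containing $0$. The activation $\sigma$ is a nonpolynomial function, real analytic near the interval
$$T=\{w\cdot x:w\in Q,\ x\in\overline\Omega\}.$$
Put $U_\delta=\{z\in\CC:\dist(z,T)\le\delta\}$, and fix $\delta>0$ such that $\sigma$ is holomorphic near $U_\delta$.

We write $\NN=\{0,1,\dots\}$ and $\NN_\nu=2\NN+\nu$ for $\nu\in\{0,1\}$. A function has parity $\nu$ if $f(-x)=(-1)^\nu f(x)$. The polynomials of total degree at most $j$ form $\PP_j$, and $\PP_\Lambda=\spn\{x^\alpha:|\alpha|\in\Lambda\}$ for $\Lambda\subset\NN$. The Taylor coefficients of $G$ at $0$ are $G_\alpha$, and $\|G\|_1=\sum_\alpha|G_\alpha|$. Balls $B_R$ are centered at $0$. Constants $c,C$, and those in $\lesssim$ and $\simeq$, never depend on $m$, $j$, the nodes or the target. For $j\ge1$, constant and polynomial factors are absorbed into $C^j$.

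\begin{definition}[Grids]
An $m$-grid is a set $W=W_1\times\cdots\times W_d$, where $W_i$ consists of $m$ distinct points of $Q_i$. It is $\beta$-separated, with $\beta>0$, if
$$\prod_{t'\in W_i\setminus\{t\}}|t-t'|\ge\beta^m\qquad(t\in W_i,\ 1\le i\le d).$$
We put $\eta(W)=\min\big(\{1\}\cup\{|w|_\infty:w\in W\setminus\{0\}\}\big)$.
\end{definition}

Separation is used only for lower bounds. The ordered nodes of an equispaced or quasi-Chebyshev family satisfy $|t_i-t_l|\gtrsim(|i-l|/m)^2$. By Stirling's formula, such families are $\beta$-separated with $\beta$ independent of $m$.

\begin{definition}[Hidden degrees]
Let $E_j=\min_{p\in\PP_j}\max_{U_\delta}|\sigma-p|$. For $j\ge1$ and $A>0$, a degree $k\in\{0,\dots,j\}$ is visible at level $(j,A)$ if
$$|a_k|\ge e^{-Aj}E_j,$$
and hidden otherwise. Let $\Lambda_\nu(j,A)$ be the set of visible degrees in $\NN_\nu$, and put
$$\mu_\nu(j,A)=\sum_{k\in\NN_\nu\ \mathrm{hidden}}\frac1{k+1},\qquad h_\nu(j,A)=\frac{e^{2\mu_\nu(j,A)}}{j}.$$
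We say that $\sigma$ satisfies the M\"untz condition if
\begin{equation}\label{M}\tag{M}
\sup_{j\ge1}\big(\mu_0(j,A)+\mu_1(j,A)\big)<\infty\quad\text{for some }A>0.
\end{equation}
We call $\sigma$ regular if there is $A_0>0$ such that $\#\Lambda_\nu(j,A_0)\gtrsim j$ for $\nu=0,1$ and all large $j$.
\end{definition}

The numbers $E_j$ are positive and decrease to $0$. Hence a visible degree stays visible when $j$ or $A$ increases. A degree with $a_k\ne0$ is eventually visible, and one with $a_k=0$ never is.

\begin{remark}\label{rem:regular}
Condition \eqref{eq:lmx} implies \eqref{M}, since no degree is hidden when $A$ is large. In turn, \eqref{M} implies regularity. Indeed, under \eqref{M} the sum of $1/(k+1)$ over $\Lambda_\nu(j,A)$ equals $\frac12\log j+O(1)$, and it is at most $\frac12\log(1+\#\Lambda_\nu(j,A))+O(1)$.

Regularity also holds whenever the even and odd parts of $\sigma$ each have a finite radius of convergence and only poles on the circle of convergence. The coefficients of either part then have the form $\rho^{-k}k^p(\sum_{l=1}^Lc_l\zeta_l^k+o(1))$, with $c_l\neq0$ and distinct unimodular $\zeta_l$. By the invertibility of a Vandermonde matrix, the sum is bounded away from zero for at least one of any $L$ consecutive values of $k$.
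\end{remark}

\subsection{Two estimates for holomorphic functions}

\begin{lemma}\label{lem:grid}
Let $D=D_1\times\cdots\times D_d$, where $D_i\subset\CC$ is a bounded convex open neighborhood of $Q_i$, and let $\Delta\subset D$ be compact. There is $\theta\in(0,1)$ such that every bounded holomorphic function $F$ on $D$ that vanishes on an $m$-grid satisfies
$$\sup_\Delta|F|\lesssim\theta^m\sup_D|F|.$$
\end{lemma}
\begin{proof}
Map each $D_i$ conformally onto the unit disc. The coordinates of all points of $Q\cup\Delta$ then have modulus at most some $\tau<1$. Let $b_i$ be the Blaschke product whose zeros are the $m$ nodes in the $i$th coordinate. For $|z|\le\tau$ we have $|b_i(z)|\le\theta^m$, where $\theta=2\tau/(1+\tau^2)$.

In the Hardy space of the disc, project the reproducing kernel at $z$ onto the span of the kernels at these nodes. The projection has squared norm $(1-|b_i(z)|^2)/(1-|z|^2)$. In the Hardy space of the polydisc, $F$ is orthogonal to the tensor product of the $d$ spans. For $z\in\Delta$, Cauchy--Schwarz therefore gives
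$$|F(z)|^2\le\frac{1-\prod_i(1-|b_i(z_i)|^2)}{\prod_i(1-|z_i|^2)}\sup_D|F|^2\le\frac{d\,\theta^{2m}}{(1-\tau^2)^d}\sup_D|F|^2.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:coeff}
For $1\le j\le N$ and $G\in\PP_N$,
$$\sum_{|\alpha|\le j}|G_\alpha|\le C^j(N/j)^{j+d}\|G\|_{L^2(B_R)},\qquad C=C(d,R).$$
\end{lemma}
\begin{proof}
On a cube in $B_R$ centered at $0$, Nikolskii's inequality gives $|G|\lesssim N^d\|G\|_{L^2(B_R)}$. Apply Bernstein's inequality $|p(z)|\le(|z|+\sqrt{1+|z|^2})^N\|p\|_{L^\infty(-1,1)}$ in each variable. On the complex polydisc of radius $t$ we obtain $|G|\lesssim e^{CNt}N^d\|G\|_{L^2(B_R)}$. Now use Cauchy's estimate with $t=j/N$.
\end{proof}

\section{Main results}\label{sec:main}

Our first theorem gives the optimal order on every grid.

\begin{theorem}\label{thm:upper}
Let $r>0$. Suppose that $\sigma$ satisfies \eqref{M} and that $a_k\ne0$ for all integers $0\le k\le r-d/2$. For every $m\ge1$, every $m$-grid $W$ and every $f\in H^r(\Omega)$, there is $g\in V_W$, depending linearly on $f$, such that
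\begin{equation}\label{eq:main}
\|f-g\|_{H^s(\Omega)}\le C\,n^{-\frac{r-s}d}\|f\|_{H^r(\Omega)},\qquad 0\le s\le r,\quad n=m^d.
\end{equation}
The constant $C$ is independent of $m$, $W$ and $f$.
\end{theorem}

The nodes may cluster arbitrarily, and they need not surround the origin. To state the converse, put
$$e_{r,s}(W)=\sup_{\|f\|_{H^r(\Omega)}\le1}\ \inf_{g\in V_W}\|f-g\|_{H^s(\Omega)}.$$

\begin{theorem}\label{thm:iff}
Let $\sigma$ be regular, $0\in\Omega$ and $0\le s<r$. The following are equivalent.
\begin{enumerate}
\item[(a)] $e_{r,s}(W)\lesssim m^{-(r-s)}$ uniformly over all $m$ and all $m$-grids $W$.
\item[(b)] $e_{r,s}(W^{(m)})\lesssim m^{-(r-s)}$ for some $\beta>0$ and some sequence $(W^{(m)})_{m\ge1}$ of $\beta$-separated $m$-grids with $\inf_m\eta(W^{(m)})>0$.
\item[(c)] $\sigma$ satisfies \eqref{M}, and $a_k\ne0$ for all integers $0\le k\le r-d/2$.
\end{enumerate}
\end{theorem}

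The error can also be estimated when (c) fails. Let $\kappa_\nu=\inf\{k\in\NN_\nu:a_k=0\}$, which may be infinite, and define
$$
\Psi_\kappa(t,h)=\begin{cases}h^t,&t<\kappa+d/2,\\ h^t\sqrt{\log(e+1/h)},&t=\kappa+d/2,\\ h^{\kappa+d/2},&t>\kappa+d/2,\end{cases}
\qquad
\Phi(j,A)=\max_{\nu=0,1}\frac{\Psi_{\kappa_\nu}(r,h_\nu(j,A))}{\Psi_{\kappa_\nu}(s,h_\nu(j,A))}.
$$
If no Taylor coefficient vanishes, then $\Phi(j,A)=\max_\nu h_\nu(j,A)^{r-s}$.

\begin{theorem}\label{thm:two-sided}
Let $\sigma$ be regular, $r>0$ and $0\le s\le r$.
\begin{enumerate}
\item[(i)] Suppose that $s<\min(\kappa_0,\kappa_1)+d/2$. For each $A\ge A_0$ there are $K,C$ such that every $m$-grid satisfies
$$e_{r,s}(W)\le C\,\Phi(j,A)\qquad\text{whenever }K\le j\le m/K.$$
\item[(ii)] Suppose that $0\in\Omega$. For each $\beta>0$ there are an integer $K$ and constants $A_1\ge A_0$, $c>0$ such that every $\beta$-separated $m$-grid satisfies
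$$e_{r,s}(W)\ge c\,\Phi(j,A)\qquad\text{whenever }j\ge Km,\quad A\ge A_1+\log\frac1{\eta(W)}.$$
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} also removes the quasi-Chebyshev hypothesis from \cite[Theorem~2]{lmx}. The proof is a variant of the rational substitution used there.

\begin{corollary}\label{cor:tanh}
Let $I,I'$ be bounded open intervals, $r>0$ and $m\ge1$. For any distinct $b_0,\dots,b_m\in I'$ and any $f\in H^r(I)$, there is $g\in\spn\{\tanh(\circ-b_i):0\le i\le m\}$ with
$$\|f-g\|_{H^s(I)}\le C(I,I',r)\,m^{-(r-s)}\|f\|_{H^r(I)},\qquad0\le s\le r.$$
\end{corollary}
\begin{proof}
Put $t=\tanh(x-b_0)$ and $w_i=\tanh(b_0-b_i)$. Then
$$\tanh(x-b_i)-\tanh(x-b_0)=\frac{w_i(1-t^2)}{1+w_it},$$
and $w_1,\dots,w_m$ are distinct and nonzero. Moreover $|t|<\tau$ for some $\tau=\tau(I,I')<1$. The substitution and multiplication by $1-t^2$ preserve Sobolev norms up to constants uniform in $b_0$. Apply Theorem~\ref{thm:upper}, with $\sigma(z)=1/(1+z)$, $Q=[-1,1]$ and $\Omega=(-\tau,\tau)$, to an extension of $f(x(t))/(1-t^2)$.
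\end{proof}

For many common activations, \eqref{M} requires no arithmetic assumption on the bias.

\begin{theorem}\label{thm:activations}
For every $b\in\RR\setminus\{0\}$ and all $Q$ and $\Omega$, the activation $\sigma=\varphi(\circ+b)$ satisfies \eqref{M} when $\varphi(x)$ is any of
$$\tanh x,\quad\frac1{1+e^{-x}},\quad\log(1+e^x),\quad\frac x{1+e^{-x}},\quad e^{-x^2},\quad\erf x,\quad\frac x2\Big(1+\erf\frac x{\sqrt2}\Big).$$
Condition \eqref{M} also holds for $e^x$, and for $\sin(x+b)$ with $b\notin\frac\pi2\ZZ$.
\end{theorem}

The bias $b=0$ must be excluded when $0\in\Omega$, because each of the seven functions has an affine even part or an affine odd part.

As an illustration, take $\sigma=\tanh(\circ+b)$ with $b\ne0$. Since $a_0a_1a_2\ne0$, estimate \eqref{eq:main} holds for every $r<3+d/2$. This range cannot be enlarged. If $\tanh b=1/\sqrt3$, then $a_3=0$, and for $0\in\Omega$ and separated grids Theorem~\ref{thm:two-sided} gives
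$$e_{r,0}(W)\simeq\begin{cases}m^{-3-d/2}\sqrt{\log(m+1)},&r=3+d/2,\\ m^{-3-d/2},&r>3+d/2.\end{cases}$$
On the other hand, $\tanh^{(k)}b$ is a nonzero integer polynomial evaluated at $\tanh b$, as noted in \cite{lmx}. So \eqref{eq:main} holds for all $r$ whenever $e^{2b}$ is transcendental, for instance for $b=1$.

For the arctangent an arithmetic condition remains, and we can identify it. Write $\|y\|_\ZZ=\dist(y,\ZZ)$.

\begin{theorem}\label{thm:arctan}
Let $\sigma=\arctan(\circ+b)$, where $b=\cot\pi\alpha\ne0$ and $0<\alpha<1$. Let $0\in\Omega$ and $0\le s<r$, and let $(W^{(m)})_{m\ge1}$ be $\beta$-separated $m$-grids with $\log(1/\eta(W^{(m)}))\lesssim\log(m+1)$. Then $e_{r,s}(W^{(m)})\lesssim m^{-(r-s)}$ if and only if there is $C$ such that
\begin{equation}\label{eq:dioph}
\|q\alpha\|_\ZZ\ge\exp(-e^{Cq})\qquad\text{for all integers }q\ge1.
\end{equation}
In that case \eqref{eq:main} holds on all grids. If instead $\alpha$ is rational with reduced denominator $q$, and $r<q+d/2$, then
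$$e_{r,s}(W^{(m)})\simeq m^{-(r-s)\left(1-2/\operatorname{lcm}(2,q)\right)}.$$
\end{theorem}

The theorem applies in particular to Chebyshev grids in a symmetric box. For this activation, \eqref{eq:lmx} amounts to the much stronger requirement $\|q\alpha\|_\ZZ\ge e^{-Cq}$. The biases $b=\pm1$, which are omitted in \cite[Theorem~4]{lmx}, have $q=4$ and give exactly half the optimal exponent.

\section{Proofs of the main results}\label{sec:proofs}

We first state the polynomial estimate. We then show that $V_W$ nearly contains the polynomials with visible degrees and, for separated grids, is nearly contained in a space of polynomials with no hidden degree.

\subsection{Approximation by polynomials with missing degrees}

Fix a parity $\nu$ and an integer $D_0\ge1$. A set $\Lambda\subset\NN_\nu\cap[0,j]$ is \emph{$D_0$-dense} if $\#(\Lambda\cap[0,t])\ge t/D_0$ for all integers $D_0\le t\le j$. Its \emph{resolution} is
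$$h=\frac1j\exp\Big(2\sum_{k\in\NN_\nu\setminus\Lambda,\ k\le j}\frac1{k+1}\Big),\qquad\text{so that}\qquad\frac1j\le h\lesssim1.$$
If $\sigma$ is regular and $A\ge A_0$, then $\Lambda_\nu(j,A)\supset\Lambda_\nu(t,A_0)$ for $t\le j$. Hence $\Lambda_\nu(j,A)$ is $D_0$-dense with $D_0$ independent of $j$ and $A$. Its resolution is $h_\nu(j,A)$.

\begin{proposition}\label{prop:muntz}
Fix $r,R>0$, $D_0$, $\nu$ and $\kappa\in\NN_\nu\cup\{\infty\}$. Let $j\ge r$, and let $\Lambda\subset\NN_\nu\cap[0,j]$ be $D_0$-dense with resolution $h$. Assume that $\Lambda$ contains every $k\in\NN_\nu$ with $k<\kappa$ and $k\le r$. The following hold with constants independent of $j$ and $\Lambda$.
\begin{enumerate}
\item[(a)] Let $0\le s_0\le r$ and $s_0<\kappa+d/2$. For each $f\in H^r(\RR^d)$ of parity $\nu$ there is $P\in\PP_\Lambda$, linear in $f$, with
$$\|f-P\|_{H^s(B_R)}\lesssim h^{-s}\Psi_\kappa(r,h)\|f\|_{H^r(\RR^d)},\qquad0\le s\le s_0.$$
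\item[(b)] If $\kappa\notin\Lambda$ and $0\le s\le r$, there is $f$ of parity $\nu$ with $\|f\|_{H^r(\RR^d)}=1$ and
$$\inf_{P\in\PP_\Lambda}\|f-P\|_{H^s(B_R)}\gtrsim\Psi_\kappa(r,h)/\Psi_\kappa(s,h).$$
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}.

\subsection{Proofs of Theorem \ref{thm:upper} and Theorem \ref{thm:two-sided}(i)}

Choose $\delta'>0$ so small that $w\cdot x\in U_{\delta/2}$ whenever $x\in\RR^d$, $\dist(x,\Omega)\le\delta'$ and
$$w\in D:=\prod_{i=1}^d\{z\in\CC:\dist(z,Q_i)<\delta'\}.$$
If $u$ is holomorphic near $U_{3\delta/4}$, then $w\mapsto u(w\cdot\circ)$ is holomorphic from $D$ into the complexification of $H^r(\Omega)$. Cauchy's estimates give
\begin{equation}\label{eq:composition}
\|u(w\cdot\circ)\|_{H^r(\Omega)}\lesssim\max_{U_{3\delta/4}}|u|,\qquad w\in D.
\end{equation}

\begin{lemma}\label{lem:contains}
Given $A,r,R>0$, there is $K$ with the following property. If $m\ge Kj$ and all terms of a polynomial $P$ have degrees visible at level $(j,A)$, then every $m$-grid satisfies
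$$\inf_{g\in V_W}\|P-g\|_{H^r(\Omega)}\le e^{-j}\|P\|_{L^2(B_R)}.$$
\end{lemma}
\begin{proof}
Let $\ell$ be a functional of norm one on $H^r(\Omega)$ that annihilates $V_W$, and extend it complex linearly. By duality it suffices to bound $\ell(P)$. The function $F(w)=\ell(\sigma(w\cdot\circ))$ is holomorphic on $D$ and vanishes on $W$. Its Taylor coefficients are
\begin{equation}\label{eq:F-coeff}
F_\alpha=a_{|\alpha|}\frac{|\alpha|!}{\alpha!}\,\ell(x^\alpha).
\end{equation}
By \eqref{eq:composition} and the definition of $E_j$, the function $F$ differs on $D$ from a polynomial of degree at most $j$ by at most $CE_j$. Let $\Delta$ be the closed polydisc of radius $\delta'/2$ about $0$. The supremum of such a polynomial over $D$ is at most $C^j$ times its supremum over $\Delta$. Lemma~\ref{lem:grid} thus gives
$$\sup_\Delta|F|\lesssim\theta^m\sup_D|F|\le C^j\theta^m\Big(\sup_\Delta|F|+E_j\Big).$$
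For $K$ large the first term on the right is absorbed, so $\sup_\Delta|F|\le C^j\theta^mE_j$. Cauchy's estimate and \eqref{eq:F-coeff} yield $|\ell(x^\alpha)|\le(Ce^A)^j\theta^m$ whenever $|\alpha|$ is visible. By Lemma~\ref{lem:coeff} with $N=j$,
$$|\ell(P)|\le(Ce^A\theta^K)^j\|P\|_{L^2(B_R)}.$$
Increasing $K$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two-sided}(i)]
Take $B_R\supset\Omega$. Extend $f$ to $\RR^d$ with minimal $H^r$ norm, which is a linear operation, and split the extension into its even and odd parts. For $j$ large, Proposition~\ref{prop:muntz}(a) applies to each part with $\Lambda=\Lambda_\nu(j,A)$ and $\kappa=\kappa_\nu$. The sum $P$ of the two approximants satisfies
$$\|f-P\|_{H^s(\Omega)}\lesssim\Phi(j,A)\|f\|_{H^r(\Omega)},\qquad\|P\|_{L^2(B_R)}\lesssim\|f\|_{H^r(\Omega)}.$$
Let $g$ be the $H^r(\Omega)$-orthogonal projection of $P$ onto $V_W$. Lemma~\ref{lem:contains} gives $\|P-g\|_{H^r(\Omega)}\lesssim e^{-j}\|f\|_{H^r(\Omega)}$. Since $e^{-j}\lesssim j^{-r}\lesssim\Phi(j,A)$, the result follows.
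\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Remark~\ref{rem:regular}, $\sigma$ is regular with $A_0$ equal to the constant $A$ in \eqref{M}. We have $h_\nu(j,A)\simeq1/j$ and $r<\kappa_\nu+d/2$ for both parities. Use the preceding construction with $j=\lfloor m/K\rfloor$ and with $s_0=r$ in Proposition~\ref{prop:muntz}(a). The resulting $g$ is linear in $f$, does not depend on $s$, and satisfies \eqref{eq:main}. For the finitely many $m$ with $j<K$, take $g=0$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:two-sided}(ii) and Theorem \ref{thm:iff}}

In this subsection $\sigma$ is regular, $B_R\subset\Omega$, and $W$ is a $\beta$-separated $m$-grid. Write $\langle w\rangle=\min\{1,|w|_\infty\}$. We begin with Lagrange interpolation using only visible degrees.

\begin{lemma}\label{lem:lagrange}
There is $K$ with the following property. For $j\ge Km$ and $w^*\in W\setminus\{0\}$, some polynomial $p$, all of whose terms have degrees visible at level $(j,A_0)$, satisfies
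$$p(w^*)=1,\qquad p=0\ \text{on }W\setminus\{w^*\},\qquad\|p\|_1\le C^j\langle w^*\rangle^{-j}.$$
\end{lemma}
\begin{proof}
After permuting and reflecting coordinates, assume that $t_*:=w_d^*=|w^*|_\infty$. If $W_d$ has negative elements, let $t_-$ be one of them closest to $-t_*$. Let $X$ be obtained from $W_d$ by deleting $0$, $t_*$ and $t_-$, where present, and put $q=\#X<m$. For $K$ large, regularity provides $q+1$ visible degrees greater than $dm$ of each parity $\nu$. Write them as $\nu+2n_0,\dots,\nu+2n_q$.

Up to sign, the quotient of $\det(y_i^{n_l})_{i,l=0}^q$ by the Vandermonde determinant of $y_0,\dots,y_q$ is a Schur polynomial. It is nonzero and has nonnegative coefficients \cite[Chapter~I]{macdonald}. Its product with $\prod_{i=1}^q(y_0-y_i)$ involves only the powers $y_0^{n_l}$ of $y_0$. Substitute $y_0=t^2$, substitute the squares of the elements of $X$ for $y_1,\dots,y_q$, and multiply by $t^\nu$. We obtain a nonzero polynomial $S_\nu$ of parity $\nu$, with nonnegative coefficients, such that $S_\nu(t)\prod_{u\in X}(t^2-u^2)$ involves only the selected degrees.

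Put $S=|S_1(t_-)|S_0+S_0(t_-)S_1$, so that $S(t_-)=0$. If $t_-$ does not exist, put $S=S_0$. In both cases $S\ne0$ has nonnegative coefficients and degree at most $j-2q$. Hence $\|S\|_1\le S(t_*)\langle w^*\rangle^{-(j-2q)}$. The polynomial
$$v(t)=\frac{S(t)}{S(t_*)}\prod_{u\in X}\frac{t^2-u^2}{t_*^2-u^2}$$
equals $1$ at $t_*$, vanishes on the rest of $W_d$, and involves only visible degrees greater than $dm$.

By separation and the boundedness of $Q$, the product of the distances from a node to any set of other nodes is at least $c^m$. Moreover, $|t_*+u|\ge t_*$ for positive $u\in X$, and $|t_*+u|\ge|t_--u|/2$ for negative $u\in X$. Thus $\prod_{u\in X}|t_*^2-u^2|\ge c^m\langle w^*\rangle^q$, and $\|v\|_1\le C^j\langle w^*\rangle^{-j}$.

For $i<d$, let $l_i\in\PP_{m-1}$ be the Lagrange polynomial of $W_i$ at $w_i^*$. Separation gives $\|l_i\|_1\le C^m$. Set
$$p(w)=v(w_d)\prod_{i<d}l_i(t_*w_i/w_d).$$
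Each term $w_d^k$ of $v$ has $k>dm$, so it contributes a homogeneous polynomial of degree $k$ divisible by $w_d$. Therefore $p$ has all the stated properties.
\end{proof}

\begin{lemma}\label{lem:contained}
There are integers $K,K_1$ and a constant $A_1\ge A_0$ with the following property. If $j\ge Km$ and $A\ge A_1+\log(1/\eta(W))$, then for every $g\in V_W$ there is $G\in\PP_{K_1j}$, with no term whose degree is hidden at level $(j,A)$, such that
$$\|g-G\|_{H^r(\Omega)}\le e^{-j}\|g\|_{L^2(\Omega)}.$$
\end{lemma}
\begin{proof}
Write $g=\sum_{w\in W}c_w\sigma(w\cdot\circ)$ and put $Z=E_j\sum_{w\ne0}|c_w|\langle w\rangle^j$. The constants $C$ below do not depend on $K_1$ or $A$.

\textbf{Step 1. The outer coefficients.} We have $g_\alpha=a_{|\alpha|}\frac{|\alpha|!}{\alpha!}\sum_wc_ww^\alpha$. With $p$ from Lemma~\ref{lem:lagrange}, we also have $c_{w^*}=\sum_\alpha p_\alpha\sum_wc_ww^\alpha$. Since $|a_{|\alpha|}|\ge e^{-A_0j}E_j$ whenever $p_\alpha\ne0$, summing over $w^*$ gives
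\begin{equation}\label{eq:Z}
Z\le C^j\max_{|\alpha|\le j}|g_\alpha|.
\end{equation}

\textbf{Step 2. Removal of high degrees.} Write $\sigma(z)=\sum_{k\le j}a_kz^k+z^{j+1}u(z)$. Subtracting an element of $\PP_j$ from $\sigma$ does not change $u$. Hence Cauchy's estimates and the maximum principle give $|u|\le C^jE_j$ on $U_\delta$. Let $K_1\ge2$. By the Bernstein--Walsh theorem \cite{walsh}, there is a real polynomial $\tilde u$ of degree at most $K_1j-j-1$ with
$$|u-\tilde u|\le C^j\theta_1^{K_1j}E_j\quad\text{on }U_{3\delta/4},$$
where $\theta_1<1$ depends only on $T$ and $\delta$. Replace $u$ by $\tilde u$ in every feature of $g$. The result is a polynomial $\tilde G\in\PP_{K_1j}$ with $\tilde G_\alpha=g_\alpha$ for $|\alpha|\le j$. Multiplication by $(w\cdot x)^{j+1}$ has norm at most $C^j\langle w\rangle^j$ on $H^r(\Omega)$, so \eqref{eq:composition} gives
$$\|g-\tilde G\|_{H^r(\Omega)}\le C^j\theta_1^{K_1j}Z.$$
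By \eqref{eq:Z} and Lemma~\ref{lem:coeff},
$$Z\le C^jK_1^{j+d}\big(\|g\|_{L^2(\Omega)}+C^j\theta_1^{K_1j}Z\big).$$
Since $K_1^{d+1}\theta_1^{K_1}\to0$ as $K_1\to\infty$, we can fix $K_1$ so that, for some constant $C_1$,
$$Z\le C_1^j\|g\|_{L^2(\Omega)},\qquad\|g-\tilde G\|_{H^r(\Omega)}\le\tfrac12e^{-j}\|g\|_{L^2(\Omega)}.$$

\textbf{Step 3. Removal of hidden degrees.} Let $G$ be obtained from $\tilde G$ by deleting the terms $a_k\sum_wc_w(w\cdot x)^k$ with $k$ hidden at level $(j,A)$. The node $w=0$ contributes nothing to these terms when $A_1$ is large, since then either $a_0=0$ or the degree $0$ is visible. Thus
$$\|\tilde G-G\|_{H^r(\Omega)}\le C^je^{-Aj}E_j\sum_{w\ne0}|c_w|\le C^je^{-Aj}\eta(W)^{-j}Z\le(CC_1e^{-A_1})^j\|g\|_{L^2(\Omega)}.$$
It remains to take $A_1$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two-sided}(ii)]
Fix $\nu$, and let $\Lambda$ be $\NN_\nu\cap[0,K_1j]$ with the degrees hidden at level $(j,A)$ removed. For $j$ large, this set is $K_1D_0$-dense and has resolution $h_\nu(j,A)/K_1$. It satisfies the hypotheses of Proposition~\ref{prop:muntz}(b) with $\kappa=\kappa_\nu$, uniformly in $A$.

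Let $f$ be given by that proposition, and let $g$ be its $H^s(\Omega)$-orthogonal projection onto $V_W$. Then $\|g\|_{L^2(\Omega)}\le1$. Take $G$ from Lemma~\ref{lem:contained}. The part of $G$ of parity $\nu$ lies in $\PP_\Lambda$, and taking this part is a contraction on $H^s(B_R)$. Therefore
$$\frac{\Psi_{\kappa_\nu}(r,h_\nu(j,A))}{\Psi_{\kappa_\nu}(s,h_\nu(j,A))}\lesssim\|f-G\|_{H^s(B_R)}\le e_{r,s}(W)+e^{-j}.$$
The left side is at least $cj^{-r}$. Increasing $K$, with $K_1$ fixed, makes $j$ large enough to absorb $e^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Theorem~\ref{thm:upper} shows that (c) implies (a). Equispaced grids in a closed sub-box not containing $0$ show that (a) implies (b).

Assume (b), and apply Theorem~\ref{thm:two-sided}(ii) with $j=Km$ and one sufficiently large $A$. Since $\Psi_\kappa(r,h)/\Psi_\kappa(s,h)\gtrsim h^{r-s}$ for $h\lesssim1$, we obtain $h_\nu(Km,A)\simeq1/m$. Thus $\mu_\nu(Km,A)$ is bounded. Visible degrees stay visible as $j$ grows, so $\mu_\nu(j,A)\le\mu_\nu(Km,A)+1$ for $Km\le j<K(m+1)$. This proves \eqref{M}.

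If $r\ge\kappa_\nu+d/2$ for some $\nu$, then $h^{s-r}\Psi_{\kappa_\nu}(r,h)/\Psi_{\kappa_\nu}(s,h)\to\infty$ as $h\to0$. The same lower bound then contradicts (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:activations}}

Call a subset of $\NN$ \emph{thin} if the sum of $1/(k+1)$ over it is finite. We use the following sufficient condition for \eqref{M}: for some $\gamma\ge0$ and $C>1$,
\begin{equation}\label{eq:thin}
|a_k|\le C^{k+1}(k!)^{-\gamma}\ \text{ for all }k,\qquad|a_k|\ge C^{-k-1}(k!)^{-\gamma}\ \text{ outside a thin set}.
\end{equation}
Indeed, $E_j\le C_1^j(j!)^{-\gamma}$, trivially if $\gamma=0$ and by Taylor truncation if $\gamma>0$. For large $A$, all hidden degrees therefore lie in the thin set. Property \eqref{eq:thin} is preserved by nonzero scalings of the argument or the value, by adding a polynomial, and by taking an antiderivative.

The analysis of $\tanh$ in \cite{lmx} uses the nearest pair of poles. We use three pairs, and show that their contributions cannot all be very small at once.

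\begin{lemma}\label{lem:window}
Let $\psi\in\{\sin,\cos\}$, $\vartheta\in\RR$ and $0<c<L$. The set of $k\ge1$ with $e^{-Lk}\le|\psi(k\vartheta)|\le e^{-ck}$ is thin.
\end{lemma}
\begin{proof}
For each large $k$ in this set, there is a reduced fraction $p/q$ with $q\mid2k$ and
$$e^{-2Lk}\le|\vartheta/\pi-p/q|\le e^{-ck}<\frac1{2q^2}.$$
By Legendre's theorem, $p/q$ is a convergent of the continued fraction of $\vartheta/\pi$. For a given convergent, these inequalities confine $2k$ to the multiples of $q$ in an interval whose endpoints have ratio $2L/c$. The sum of $1/k$ over such $k$ is at most $(2/q)(1+\log(2L/c))$. The denominators of the convergents grow at least geometrically, so the total is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:activations}]
\textbf{Step 1. The first four functions.} By the invariance of \eqref{eq:thin}, it suffices to treat $1/(1+e^{-x})$ and $x/(1+e^{-x})$. After the shift by $b$, their poles in the upper half-plane are
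$$-b+(2l+1)\pi i=\rho_le^{i\vartheta_l},\qquad l\ge0,\quad0<\vartheta_l<\pi,$$
with residues $1$ and $(2l+1)\pi i$, respectively. The residue theorem gives
\begin{equation}\label{eq:poles}
a_{k-1}=-2\sum_{l\ge0}c_l\rho_l^{-k}\psi(k\vartheta_l),\qquad k\ge3.
\end{equation}
Here $c_l=1$ and $\psi=\cos$ in the first case, while $c_l=(2l+1)\pi$ and $\psi=\sin$ in the second. Fix
$$0<c<\min_{l\le2}\log(\rho_{l+1}/\rho_l),\qquad L>\max\{4,\ c+\log(\rho_2/\rho_0)\}.$$

We claim that, for large $k$, the numbers $|\psi(k\vartheta_0)|$ and $|\psi(k\vartheta_2)|$ are not both less than $e^{-Lk}$. Put $z_l=e^{2i\vartheta_l}$ and
$$X(z,z')=(z+1)(z'-1)-5(z'+1)(z-1).$$
The relation $\cot\vartheta_0=5\cot\vartheta_2$ says that $X(z_0,z_2)=0$. Since $b\ne0$, we have $(z_0+1)(z_2-1)\ne0$. If both numbers are less than $e^{-Lk}$, there are $2k$th roots of unity $\zeta_0,\zeta_2$ with $|\zeta_l-z_l|\lesssim e^{-Lk}$. Then $X(\zeta_0,\zeta_2)=O(e^{-Lk})$. This is an algebraic integer in $\QQ(e^{\pi i/k})$, a field of degree at most $k$, and its conjugates have modulus at most $24<e^L$. For large $k$ its norm has modulus less than one, so it is zero. Consequently $(\zeta_0+1)(\zeta_2-1)/5$ is an algebraic integer. Its conjugates have modulus at most $4/5$, so it is zero as well. For large $k$ this contradicts $(z_0+1)(z_2-1)\ne0$, and the claim follows.

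By the claim and Lemma~\ref{lem:window}, for each $k$ outside a thin set there is $l\le2$ such that $|\psi(k\vartheta_l)|>e^{-ck}$, while $|\psi(k\vartheta_{l'})|<e^{-Lk}$ for $l'<l$. For large such $k$, \eqref{eq:poles} gives
$$|a_{k-1}|\ge2\rho_l^{-k}e^{-ck}-C\rho_0^{-k}e^{-Lk}-C\rho_{l+1}^{-k}\ge\rho_2^{-k}e^{-ck}.$$
Thus \eqref{eq:thin} holds with $\gamma=0$.

\textbf{Step 2. The entire functions.} Let $\varphi(x)=e^{-x^2}$. The asymptotic formula for Hermite polynomials at a fixed point \cite[\S8.22]{szego} gives
\begin{equation}\label{eq:hermite}
a_k=\frac{(-1)^ke^{-b^2/2}}{\Gamma(k/2+1)}\Big(\cos\big(b\sqrt{2k+1}-\tfrac{k\pi}2\big)+O(k^{-1/2})\Big).
\end{equation}
Suppose that the expression in parentheses has modulus less than $k^{-1/2}$. Then $b\sqrt{2k+1}$ is within $O(k^{-1/2})$ of $\frac\pi2\ZZ$, so $2k+1=(\pi l/(2b))^2+O(1)$ for some integer $l$. Such $k$ form a thin set. This proves \eqref{eq:thin} with $\gamma=1/2$ for the Gaussian, and hence for $\erf$.

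Up to scaling, GELU is $x(1+\erf x)$, whose second derivative is a nonzero multiple of $\varphi''-2\varphi$. For $k\ge2$ its Taylor coefficients at $b$ are therefore proportional to $a_k-2a_{k-2}/(k(k-1))$. The second term is absorbed by the remainder in \eqref{eq:hermite}, so the same argument applies. Finally, $e^x$ and $\sin(x+b)$, $b\notin\frac\pi2\ZZ$, have $|a_k|\simeq1/k!$ and satisfy \eqref{eq:thin} with $\gamma=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:arctan}}

\begin{proof}
Here $a_0\ne0$ and
$$a_k=\frac{(-1)^{k-1}\sin k\pi\alpha}{k(1+b^2)^{k/2}},\qquad k\ge1.$$
At least one of $|\sin k\pi\alpha|$ and $|\sin(k+2)\pi\alpha|$ is at least $|\sin2\pi\alpha|/2>0$. Hence $\sigma$ is regular. Since $E_j\ge|a_k|\delta^k$ for $k>j$, we also have $c^j\le E_j\le E_0$. Consequently, for all large $A$ and $1\le k\le j$,
\begin{equation}\label{eq:hidden-arctan}
\|k\alpha\|_\ZZ<e^{-(A+C)j}\ \Longrightarrow\ k\text{ is hidden at level }(j,A)\ \Longrightarrow\ \|k\alpha\|_\ZZ<e^{-j}.
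\end{equation}

Assume \eqref{eq:dioph}. Then no $a_k$ vanishes. For large $j$, at most one reduced fraction $p/q$ with $q\le j$ lies within $e^{-j}$ of $\alpha$. If there are hidden degrees, \eqref{eq:hidden-arctan} shows that they are multiples of this $q$ and that $\|q\alpha\|_\ZZ<e^{-j}$. Thus $\log j<Cq$, and $\mu_0+\mu_1\le(1+\log j)/q\le1+C$. Theorem~\ref{thm:upper} applies.

Assume that \eqref{eq:dioph} fails. For every $t>0$ there is then $q\ge1$ with $\|q\alpha\|_\ZZ<\exp(-e^{tq})$. Take $m=\lceil e^{tq/3}\rceil$ and $j=Km$. For large $t$, every multiple $k\le j$ of $q$ satisfies $\|k\alpha\|_\ZZ<e^{-j^2}$. We may use Theorem~\ref{thm:two-sided}(ii) with $A=O(\log j)$, and at this level all positive multiples of $q$ up to $j$ are hidden. Therefore
$$\mu_0(j,A)+\mu_1(j,A)\ge\frac{\log(j/q)}{2q}\ge\frac t6-\frac12.$$
Since $t$ is arbitrary, $m^{r-s}e_{r,s}(W^{(m)})$ is unbounded.

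Finally, let $\alpha$ have reduced denominator $q$. For all large $A$, the hidden degrees are exactly the positive multiples of $q$ up to $j$. Hence $\min_\nu\kappa_\nu=q$ and
$$\max_\nu\mu_\nu(j,A)=\frac{\log j}{\operatorname{lcm}(2,q)}+O(1),$$
uniformly in $A$. The two parts of Theorem~\ref{thm:two-sided} give the stated order.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under \eqref{M} and finitely many nonvanishing conditions, every product grid in a fixed box attains the optimal Sobolev order. For regular activations on domains containing the origin, these conditions characterize this property. When they fail, the loss is governed by the harmonic sum of the hidden degrees and the first vanishing coefficient of each parity.

We do not prove necessity for activations that are not regular. For grids approaching the origin, the lower bound carries the additional term $\log(1/\eta(W))$ in its threshold. The upper bounds concern the spaces $V_W$ and give no control of the outer coefficients, which can be very large when nodes nearly coincide.

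\appendix
\section{Appendix: A multivariate M\"untz--Jackson theorem}\label{app}

We prove Proposition~\ref{prop:muntz}. Dilations preserve $\PP_\Lambda$, so we take $R=1$. Comparison with the full harmonic sum over $\NN_\nu$ gives
\begin{equation}\label{eq:harmonic}
\exp\Big(-2\sum_{\lambda\in\Lambda}\frac1{\lambda+1}\Big)\simeq h,\qquad
\exp\Big(-2\sum_{\lambda\in\Lambda,\ \lambda>k}\frac1{\lambda+1}\Big)\lesssim(k+1)h\quad(0\le k\le j).
\end{equation}
The next lemma corrects a missing power by higher available powers, leaving an error concentrated near the origin.

\begin{lemma}\label{lem:local}
Fix $J\in\NN$ and $\gamma_1>-d$. For every $k\in\NN_\nu\setminus\Lambda$ with $k>\gamma_1$, there is a real polynomial $\phi_k(\rho)=\rho^k+\sum_{\lambda\in\Lambda,\,\lambda>k}c_\lambda\rho^\lambda$ such that
$$|(\rho\partial_\rho)^p\phi_k(\rho)|\le C^{k+1}k!\,h^k\min\{(\rho/h)^{\gamma_1},(\rho/h)^{-d}\},\qquad0<\rho\le2,\quad0\le p\le J.$$
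The constant depends only on $d,D_0,J,\gamma_1$.
\end{lemma}
\begin{proof}
It suffices to treat $\rho\le1$ and then replace $\phi_k(\rho)$ by $2^k\phi_k(\rho/2)$. By Stirling's formula, it is enough to prove that
\begin{equation}\label{eq:local}
|(\rho\partial_\rho)^p\phi_k(\rho)|\lesssim(k+1)^{J+1}\big(C(k+1)h\big)^{k-\gamma}\rho^\gamma,\qquad\gamma\in\{-d,\gamma_1\}.
\end{equation}
Put $D_1=D_0(J+2)$. If $j<D_1(k+1)$, then $D_1(k+1)h\ge1$, and $\phi_k=\rho^k$ satisfies \eqref{eq:local}.

Otherwise, density provides a set $\Lambda'\subset\Lambda\cap(k,D_1(k+1)]$ of $J+1$ elements. Let $\Lambda''$ consist of the other elements of $\Lambda$ greater than $k$, and define
$$\mathcal G(z)=\frac1{z-k}\prod_{\lambda\in\Lambda'}\frac{\lambda-k}{\lambda-z}\prod_{\lambda\in\Lambda''}\frac{(\lambda+z+2d)(\lambda-k)}{(\lambda-z)(\lambda+k+2d)}.$$
Let $\phi_k(\rho)$ be the sum of the residues of $\rho^z\mathcal G(z)$. It has the required form. Since $z^p\mathcal G(z)=O(|z|^{-2})$, closing the contour to the right gives
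$$(\rho\partial_\rho)^p\phi_k(\rho)=-\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}z^p\rho^z\mathcal G(z)\,dz,\qquad0<\rho\le1.$$
On the line $z=\gamma+iy$, the factors of $\mathcal G$ preceding the product over $\Lambda''$ are together bounded by $C(k+1)^{J+1}(1+|y|)^{-J-2}$. Since $\gamma\ge-d$, the ratio $|\lambda+z+2d|/|\lambda-z|$ is largest at $y=0$. Each factor indexed by $\Lambda''$ therefore has modulus at most
$$\Big(1-\frac{k-\gamma}{\lambda+k+2d}\Big)\Big(1-\frac{k-\gamma}{\lambda-\gamma}\Big)\le\exp\Big(-\frac{2(k-\gamma)}{\lambda+k+2d}\Big).$$
Finally,
$$\sum_{\lambda\in\Lambda''}\frac1{\lambda+k+2d}\ge\sum_{\lambda\in\Lambda,\ \lambda>k}\frac1{\lambda+1}-2d-(J+1).$$
By \eqref{eq:harmonic}, the product over $\Lambda''$ has modulus at most $(C(k+1)h)^{k-\gamma}$. Integration in $y$ proves \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:muntz}(a)]
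Replace $\kappa$ by $\min\{\kappa,\lfloor r\rfloor+1\}$; its parity plays no role here. This changes neither $\Psi_\kappa(r,h)$ nor the inequality $s_0<\kappa+d/2$, and every $k\in\NN_\nu\setminus\Lambda$ now satisfies $k\ge\kappa$. Fix an integer $J\ge r$ and $\gamma_1\in(s_0-d/2,\kappa)$. Assume $\|f\|_{H^r(\RR^d)}=1$.

Put $L=\varepsilon/h$, with $\varepsilon>0$ chosen below, and let $f_L$ be the Fourier truncation of $f$ to $|\xi|\le L$. Then
\begin{equation}\label{eq:cutoff}
\|f-f_L\|_{H^s(\RR^d)}\le L^{s-r}.
\end{equation}
The entire function $f_L$ has the homogeneous expansion
$$f_L=\sum_{k\in\NN_\nu}F_k,\qquad F_k(x)=\frac{(2\pi)^{-d/2}}{k!}\int_{|\xi|\le L}\hat f(\xi)(i\xi\cdot x)^k\,d\xi.$$
By Cauchy--Schwarz, for $k\ge\kappa$,
$$\|F_k\|_{C^J(B_2)}\le\frac{C^{k+1}L^{k-\kappa}}{k!}\,\omega,\qquad\omega^2:=\int_{|\xi|\le L}\frac{|\xi|^{2\kappa}}{(1+|\xi|^2)^r}\,d\xi.$$

For $k\in\NN_\nu\setminus\Lambda$, set $Y_k(x)=F_k(x/|x|)\phi_k(|x|)$. The differences $\lambda-k$ are even and positive, so $Y_k-F_k\in\PP_\Lambda$. Also $Y_k=F_k$ for $k>j$. Hence
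\begin{equation}\label{eq:P}
P:=f_L-\sum_{k\in\NN_\nu\setminus\Lambda}Y_k\in\PP_\Lambda.
\end{equation}

Choose a smooth $\chi$ supported in $\{1/2\le|x|\le2\}$ with $\sum_{l\ge0}\chi(2^lx)=1$ for $0<|x|\le1$. Scaling and Lemma~\ref{lem:local} give
\begin{align*}
\|Y_k\|_{H^s(B_1)}&\lesssim\sum_{l\ge0}2^{l(s-d/2)}\|\chi\,Y_k(2^{-l}\circ)\|_{C^J}\\
&\le C^{k+1}L^{k-\kappa}\omega\,h^{k+d/2-s}\sum_{l\ge0}\min\{(2^lh)^{s-d/2-\gamma_1},(2^lh)^{s+d/2}\}\\
&\le C_2^{k+1}\varepsilon^{k-\kappa}\omega\,h^{\kappa+d/2-s}.
\end{align*}
The sum over $l$ is bounded because its first exponent is negative and its second is positive, uniformly for $0\le s\le s_0$. The constant $C_2$ does not depend on $\varepsilon$. Take $\varepsilon=1/(2C_2)$ and sum over $k$. Since $L\simeq1/h\gtrsim1$, we have $\omega h^{\kappa+d/2}\simeq\Psi_\kappa(r,h)$. Together with \eqref{eq:cutoff} and $h^r\lesssim\Psi_\kappa(r,h)$, this proves (a).
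\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:muntz}(b)]
Let $\mathcal E_{r,s}$ be the worst-case error of approximation from $\PP_\Lambda$ in $H^s(B_1)$, over functions of parity $\nu$ in the unit ball of $H^r(B_1)$. Extensions of minimal norm preserve parity, so it suffices to bound $\mathcal E_{r,s}$ from below.

\textbf{Step 1. A coefficient inequality.} In $L^2((0,1),\rho^{d-1}d\rho)$, the distance from $\rho^k$ to $\spn\{\rho^\lambda:\lambda\in\Lambda\setminus\{k\}\}$ is given by the classical formula \cite[\S4.2]{be}
$$\frac1{\sqrt{2k+d}}\prod_{\lambda\in\Lambda\setminus\{k\}}\frac{|\lambda-k|}{\lambda+k+d}.$$
The factors with $\lambda\le3k+d$ have product at least $k!\,(2k+d)!/(4k+2d)^{3k+d}\ge c^{k+1}$. Each remaining factor equals $1-u_\lambda$, where $u_\lambda=(2k+d)/(\lambda+k+d)\le1/2$. We have $1-u_\lambda\ge\exp(-u_\lambda-u_\lambda^2)$ and $\sum u_\lambda^2\le2k+d$. By \eqref{eq:harmonic}, the distance is thus at least $(c_0h)^{k+d/2}$, where $c_0>0$ may be taken so small that $c_0h\le1$.

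Apply this bound on each ray and integrate over the sphere. For $P\in\PP_{\Lambda\cup\{k\}}$, the homogeneous part $P_k$ of degree $k$ satisfies
\begin{equation}\label{eq:component}
(c_0h)^{k+d/2}\|P_k\|_{L^2(\Sph^{d-1})}\le\|P\|_{L^2(B_1)}.
\end{equation}

\textbf{Step 2. The case $s=0$.} Put $t=c_0h/4$. For $P\in\PP_\Lambda$, \eqref{eq:component} gives
$$\|P\|_{L^2(B_t)}\le\sum_{k\ge0}4^{-k-d/2}\|P\|_{L^2(B_1)}\le\tfrac23\|P\|_{L^2(B_1)}.$$
Fix $u\in C_c^\infty(B_1)$ of parity $\nu$ with $\|u\|_{L^2}=1$, and let $f=t^{-d/2}u(\circ/t)$. The orthogonal projection of $f$ onto $\PP_\Lambda$ has norm at most one, so it differs from $f$ by at least $1/3$ in $L^2(B_t)$. Since $\|f\|_{H^r}\lesssim h^{-r}$, we get
\begin{equation}\label{eq:basic-lower}
\mathcal E_{r,0}\gtrsim h^r.
\end{equation}

If $r>\kappa+d/2$, apply \eqref{eq:component} with $k=\kappa$ to $x_1^\kappa-P$, where $P\in\PP_\Lambda$. This gives $\mathcal E_{r,0}\gtrsim h^{\kappa+d/2}$.

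Suppose that $r=\kappa+d/2$. Part (a) applies to $\Lambda\cup\{\kappa\}$ with $\kappa+2$ in place of $\kappa$. The resolution of this set is comparable to $h$. Let $L\simeq1/h$ be the corresponding cutoff, and define the real function $f$ of parity $\nu$ by
$$\hat f(\xi)=c_L(-i\xi_1)^\kappa(1+|\xi|^2)^{-r}\mathbf 1_{\{|\xi|\le L\}},\qquad\|f\|_{H^r(\RR^d)}=1,\quad c_L>0.$$
Direct integration gives $\partial_1^\kappa f(0)\simeq\sqrt{\log(e+1/h)}$. Let $P'\in\PP_{\Lambda\cup\{\kappa\}}$ be the approximant \eqref{eq:P}. It satisfies $\|f-P'\|_{L^2(B_1)}\lesssim h^r$. Its part of degree $\kappa$ equals that of $f=f_L$, because the corrections involve only higher degrees. Applying \eqref{eq:component} to $P'-P$, with $P\in\PP_\Lambda$, gives
$$\mathcal E_{r,0}\ge ch^r\sqrt{\log(e+1/h)}-Ch^r.$$
The last term is controlled by \eqref{eq:basic-lower}. Thus $\mathcal E_{r,0}\gtrsim\Psi_\kappa(r,h)$ in all three cases.

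\textbf{Step 3. The case $s>0$.} Approximate a function in $H^s$, and then approximate the residual in $L^2$. This shows that $\mathcal E_{r,0}\le\mathcal E_{r,s}\,\mathcal E_{s,0}$. Part (a), with $s$ in place of $r$ and $s_0=0$, gives $\mathcal E_{s,0}\lesssim\Psi_\kappa(s,h)$. Hence $\mathcal E_{r,s}\gtrsim\Psi_\kappa(r,h)/\Psi_\kappa(s,h)$.
\end{proof}

\end{document}
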